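# A Short Convergence Proof for Distributionally Robust Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the worst-case expectation of a polynomial over a compact basic closed semialgebraic set, where the density ranges over an $L_2$-ball of polynomials of bounded degree on a compact support. Mevissen, Ragnoli and Yu showed that the optimum, when finite, is the increasing limit of semidefinite relaxations, whose first-order moments converge to the minimizer if it is unique. We give a short, self-contained proof of both statements, and of their analogue for histogram densities. The proof uses no Positivstellensatz, duality, representing measure, spectral theorem or Krein–Milman theorem. It rests on compactness and on one derivative, which shows that a lexicographically minimal moment functional is evaluation at a feasible point.

## 1 Introduction

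Many decision problems have polynomial costs that depend on a random parameter whose law is known only through samples. A cautious decision-maker estimates the density and guards against all densities near the estimate. The resulting min–max problem is nonconvex in general. The main theorem of Mevissen, Ragnoli and Yu [1, Theorem 4.1] states that, on compact archimedean sets, it is nevertheless the limit of a sequence of semidefinite programs (SDPs).

Their proof dualizes the inner maximization and then quotes convergence theorems for the moment hierarchy. Most of the difficulty lies in the quoted theorems, which rest on Putinar's Positivstellensatz.

We prove both steps from first principles. The inner maximum has a closed form, by Pythagoras' theorem. For convergence, take a functional that is feasible at every order of the hierarchy and minimizes the objective, and break ties by minimizing the coordinates one after another. Reweighting this functional by $(1+tq)^2$, for any polynomial $q$, preserves feasibility. Differentiating at $t=0$ shows that the functional is multiplicative, so it is evaluation at a point.

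Section 2 defines the problem and its relaxations. Section 3 compares the argument with earlier ones. Section 4 states the main theorem and the steps that lead to it, and Section 5 treats histograms. Appendix A contains the proofs, none of which relies on a cited result.

## 2 Problem statement

Let $\mathbb R[z]_d$ denote the real polynomials in $z$ of degree at most $d$, and let $|\cdot|$ denote the Euclidean norm. For a multi-index $\alpha$, we write $|\alpha|=\sum_i\alpha_i$. The *distributionally robust optimization* (DRO) problem is

$$
\min_{x\in X}\ \max_{f\in\mathfrak D}\ \int_S h(x,z)f(z)\,\mathrm dz. \tag{1}
$$

Here $h\in\mathbb R[x,z]$, and $\mathfrak D$ is an uncertainty set built from $N$ samples. The sets $X\subseteq\mathbb R^m$ and $S\subseteq\mathbb R^n$ are *basic closed semialgebraic*, that is, given by finitely many non-strict polynomial inequalities. The samples are fixed throughout.

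We will rewrite (1) as a polynomial optimization problem (POP)

$$
\varphi^\star=\min_{y\in Y}\varphi(y),\qquad Y=\{y\in\mathbb R^\nu: g_1(y)\ge0,\dots,g_J(y)\ge0\}, \tag{2}
$$

with $\varphi,g_j\in\mathbb R[y]$. Put $g_0=1$. For $2r$ at least the degrees of $\varphi$ and of all $g_j$, Lasserre's *moment relaxation* [2] of order $r$ is

$$
(\mathrm{SDP}_r)\qquad
\begin{aligned}
\min\quad & L(\varphi)\quad\text{over linear } L:\mathbb R[y]_{2r}\to\mathbb R\\
\text{s.t.}\quad & L(1)=1,\\
& L(g_jq^2)\ge0\quad\text{for } 0\le j\le J \text{ and all } q \text{ with } \deg(g_jq^2)\le 2r.
\end{aligned}
$$

This is an SDP in the *moments* $L(y^\alpha)$. Indeed, the $j$-th condition says that the matrix $\big(L(g_jy^{\beta+\gamma})\big)$, indexed by $|\beta|,|\gamma|\le r-\lceil\deg g_j/2\rceil$, is positive semidefinite.

A *state* is a linear map $L:\mathbb R[y]\to\mathbb R$ that satisfies these constraints with no restriction on degrees. Evaluation at a point of $Y$ is a state.

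**Example 2.1** (Breaking ties). Let $g_1=1-y^2$ and $\varphi=-y^2$. The state $q\mapsto\frac12(q(-1)+q(1))$ minimizes $L(\varphi)$, but it is not an evaluation. Minimizing $L(y)$ among the optimal states selects evaluation at $-1$. Lemma 4.3 shows that such tie-breaking works in general.

## 3 The proof in context

Convergence of the values of $\mathrm{SDP}_r$ is due to Lasserre [2], who derived it from Putinar's theorem [3]. For convergence of the moments, see Schweighofer [4]. A complete proof along the lines of [1] must include a proof of these results. There are three main routes.

- **Operators.** One builds a Hilbert space from a state, shows that the coordinates act as bounded commuting self-adjoint operators, applies the joint spectral theorem, and locates the support of the resulting measure [3].
- **Algebraic certificates.** Schweighofer [4] and Averkov [5] use penalty polynomials of high degree to reduce the claim to Pólya's theorem on the simplex.
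- **Pure states.** Burgdorf, Scheiderer and Schweighofer [6] take an extreme state, provided by the Krein–Milman theorem, and prove that it is multiplicative.

The last route is the closest to ours. It splits a state as $L(a\,\cdot)+L((1-a)\,\cdot)$, where $a$ is a small sum of squares. The obstacle is to show that the second summand is still positive, since $1-a$ need not be a sum of squares. In [6, Theorem 4.5 and Lemmas 4.6–4.7], this takes the Taylor polynomials of $\sqrt{1-a}$, a sign analysis of the coefficients of their squares, and an error estimate. The case $L(a)=0$ needs a separate argument. Schmüdgen and Schötz [7] handle such products by proving that a closure of an archimedean quadratic module is stable under multiplication.

Our proof never meets this obstacle. We use minimality in place of extremality, so we need only a curve of states through $L$, and reweighting by exact squares supplies one. No function is approximated by polynomials. The same lemma also gives convergence of the moments.

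Several ingredients are borrowed. Reweighting by squares is a standard tool for rounding these relaxations; see Barak, Kothari and Steurer [8]. The derivative is the classical one showing that a minimizer of the Rayleigh quotient is an eigenvector. The resulting identity appears as a state optimality condition in Araújo et al. [9]. Successive minimization is a familiar way of finding extreme points, and the moment bound and passage to the limit are standard. The closed form of the inner maximum is the usual one for ellipsoidal uncertainty [10].

Our contribution is the proof of Lemma 4.3, which iterates the Rayleigh argument in lexicographic order to produce a feasible point. We are not aware of an earlier convergence proof of this kind.

## 4 Multivariate uncertainty with polynomial densities

In this section, the density estimate $\widehat f_N$ is any polynomial in $z$. As in [1], the uncertainty set is

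$$
\mathfrak D=\Big\{f\in\mathbb R[z]_d:\ \int_S f(z)\,\mathrm dz=1,\ \ \|f-\widehat f_N\|_2\le\varepsilon\Big\}, \tag{3}
$$

where $\varepsilon>0$ and the norm is that of $L_2(S)$. Any other norm given by an inner product on $\mathbb R[z]$ would serve equally well.

### 4.1 Solving the DRO

**Assumption 4.1.** The sets $X$ and $S$ are compact, and the optimum $V^\star$ of (1) with the uncertainty set (3) is a real number.

These are the hypotheses of [1, Theorem 4.1], without its archimedean condition.

Since $V^\star$ is real, $X$ and $\mathfrak D$ are nonempty. Hence $S$ has positive measure, and $\int_S fg$ is an inner product on $\mathbb R[z]$. Let $f_0$ be the orthogonal projection of $\widehat f_N$ onto the affine space $\{f\in\mathbb R[z]_d:\int_Sf=1\}$. Let $e_1,\dots,e_\kappa$ be an orthonormal basis of $\{e\in\mathbb R[z]_d:\int_Se=0\}$. Define

$$
\rho=\big(\varepsilon^2-\|f_0-\widehat f_N\|_2^2\big)^{1/2},\qquad
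a(x)=\int_Sh(x,z)f_0(z)\,\mathrm dz,\qquad
b_i(x)=\int_Sh(x,z)e_i(z)\,\mathrm dz.
$$

The number $\rho$ is real because $\mathfrak D\neq\emptyset$. The functions $a$ and $b=(b_1,\dots,b_\kappa)$ are polynomial in $x$. Choose $R>0$ with $R^2\ge|x|^2+|b(x)|^2$ on $X$, and consider the POP

$$
\min_{x,s}\ a(x)+\rho s\quad\text{s.t.}\quad x\in X,\quad s\ge0,\quad s^2-|b(x)|^2\ge0,\quad R^2-|x|^2-s^2\ge0. \tag{4}
$$

**Theorem 4.1** (cf. [1, Theorem 4.1]). *Under Assumption 4.1, the moment relaxations $\mathrm{SDP}_r$ of (4) have the following properties.*

(i) *Each has an optimal solution, and $\min\mathrm{SDP}_r\nearrow V^\star$ as $r\to\infty$.*

(ii) *If (1) has a unique minimizer $x^\star$, then $(L_r(x_1),\dots,L_r(x_m))\to x^\star$ for every choice of optimal solutions $L_r$.*

*Remark 1.* The theorem in [1] asserts that some sequence of SDP relaxations has these properties. Its proof, like ours, adds bounds to an auxiliary problem before relaxing it. Our bound is the ball constraint in (4), which is why compactness suffices.

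*Remark 2.* Problem (4) has one auxiliary variable, whereas the dual problem in [1] has two and contains one of them in a denominator. We also need no Slater condition, so the cases $\widehat f_N\notin\mathfrak D$ and $\rho=0$ are covered.

### 4.2 Convergence of the relaxations

The next three statements concern any POP (2) with the following property.

**Assumption 4.2.** The set $Y$ is nonempty, and $g_J=R^2-|y|^2$ for some $R>0$.

**Lemma 4.2.** *Under Assumption 4.2, every feasible solution $L$ of $\mathrm{SDP}_r$ satisfies $|L(y^\alpha)|\le R^{|\alpha|}$ for $|\alpha|\le2r$.*

The main step is the next lemma. Recall that the *lexicographic order* compares two vectors at the first entry where they differ.

**Lemma 4.3.** *Under Assumption 4.2, for any $\varphi_1,\dots,\varphi_k\in\mathbb R[y]$, the vector $(L(\varphi_1),\dots,L(\varphi_k))$ has a lexicographic minimum over all states $L$. This minimum is attained by evaluation at a point of $Y$.*

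**Corollary 4.4.** *Under Assumption 4.2, each $\mathrm{SDP}_r$ has an optimal solution, and $\min\mathrm{SDP}_r\nearrow\varphi^\star$. If a polynomial $\psi$ takes the same value $c$ at all minimizers of (2), then $L_r(\psi)\to c$ for every choice of optimal solutions $L_r$.*

## 5 Univariate uncertainty with histogram densities

The second model of [1] divides an interval into $K$ bins, with midpoints $z_0,\dots,z_{K-1}$ and empirical frequencies $\widehat p$ in the probability simplex $\Delta^K$. For $\varepsilon>0$, it replaces (1) by

$$
W^\star=\min_{x\in X}\ \max_{p\in\mathfrak W}\ \sum_{k=0}^{K-1}h(x,z_k)\,p_k,\qquad
\mathfrak W=\{p\in\Delta^K:\|p-\widehat p\|_\infty\le\varepsilon\}. \tag{5}
$$

Let $G(x)$ be the inner maximum. For compact $X$, choose $R>0$ with $R^2\ge|x|^2+G(x)^2$ on $X$, and consider the POP

$$
\begin{aligned}
\min_{x,s}\ s\quad\text{s.t.}\quad & x\in X,\qquad R^2-|x|^2-s^2\ge0,\\
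& s-\textstyle\sum_kh(x,z_k)\,p_k\ge0\quad\text{for each vertex } p \text{ of } \mathfrak W.
\end{aligned} \tag{6}
$$

**Theorem 5.1** (cf. [1, Theorem 5.1]). *Let $h\in\mathbb R[x,z]$, and let $X$ be a nonempty compact basic closed semialgebraic set. The moment relaxations $\mathrm{SDP}_r$ of (6) have the following properties.*

(i) *Each has an optimal solution, and $\min\mathrm{SDP}_r\nearrow W^\star$ as $r\to\infty$.*

(ii) *If (5) has a unique minimizer $x^\star$, then $(L_r(x_1),\dots,L_r(x_m))\to x^\star$ for every choice of optimal solutions $L_r$.*

*Remark 3.* The polytope $\mathfrak W$ may have many vertices. The same conclusions hold for a POP with $m+K+1$ variables and $2K+1$ constraints besides those of $X$. It is given at the end of Appendix A.

## 6 Discussion

The proof of Lemma 4.3 uses two properties of the set of states: it is compact, and it is closed under reweighting by squares. It does not use convexity. The uncertainty set enters the argument only through the reformulations (4) and (6).

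Like the theorems of [1], our results are asymptotic. The argument gives neither a rate nor an explicit sum-of-squares certificate. For certificates, see [4, 5]. Sharp worst-case rates for archimedean POPs have been announced in [11].

## A Proofs

*Proof of Lemma 4.2.* For $|\beta|<r$, the constraint $L(g_Jy^{2\beta})\ge0$ reads

$$
\sum_iL(y_i^2y^{2\beta})\le R^2L(y^{2\beta}).
$$

Each term on the left is nonnegative. By induction from $L(1)=1$, we get $L(y^{2\beta})\le R^{2|\beta|}$ for $|\beta|\le r$. Now write $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\le r$. The Cauchy–Schwarz inequality for the positive semidefinite form $(u,v)\mapsto L(uv)$ on $\mathbb R[y]_r$ gives $L(y^\alpha)^2\le L(y^{2\beta})L(y^{2\gamma})\le R^{2|\alpha|}$. $\square$

From now on, identify a linear functional on $\mathbb R[y]$ with its sequence of moments, and put

$$
B=\prod_\alpha\,[-R^{|\alpha|},R^{|\alpha|}].
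$$

Under coordinatewise convergence, this countable product is metrizable, and it is compact by the diagonal argument. Each map $L\mapsto L(q)$ is continuous on $B$. By Lemma 4.2, the states lie in $B$. They are defined by closed conditions and include the evaluations at points of $Y$, so they form a nonempty compact set.

*Proof of Lemma 4.3.* Appending polynomials to the list only strengthens the claim, so we may assume that the list contains $y_1,\dots,y_\nu$. Minimize $L(\varphi_1)$ over the states, then $L(\varphi_2)$ over the compact set of minimizers, and so on. This gives a lexicographic minimizer $L$. We show by induction on $i$ that

$$
L(\varphi_iq)=L(\varphi_i)L(q)\qquad\text{for all }q\in\mathbb R[y]. \tag{7}
$$

Assume (7) for all indices less than $i$, and fix $q$. For real $t$ near $0$, we have $L((1+tq)^2)>0$, and

$$
L_t(u)=\frac{L\big((1+tq)^2u\big)}{L\big((1+tq)^2\big)}
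$$

defines a state, because a product of squares is a square. The induction hypothesis, applied to the polynomial $(1+tq)^2$, gives $L_t(\varphi_l)=L(\varphi_l)$ for all $l<i$. By minimality, $L_t(\varphi_i)\ge L(\varphi_i)$, with equality at $t=0$. Therefore

$$
0=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}L_t(\varphi_i)=2\big(L(\varphi_iq)-L(\varphi_i)L(q)\big),
$$

which proves (7).

Let $\bar y=(L(y_1),\dots,L(y_\nu))$. Since every coordinate is in the list, repeated use of (7) gives $L(y^\alpha)=\bar y^\alpha$ for all $\alpha$. Thus $L$ is evaluation at $\bar y$. Finally, $g_j(\bar y)=L(g_j)\ge0$ for all $j$, so $\bar y\in Y$. $\square$

*Proof of Corollary 4.4.* The feasible set of $\mathrm{SDP}_r$ is closed, is bounded by Lemma 4.2, and contains the evaluations at points of $Y$. Hence its minimum $v_r$ is attained, and $v_r\le\varphi^\star$. Feasible solutions of order $r+1$ restrict to feasible solutions of order $r$, so $v_r\le v_{r+1}$.

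Let $\psi$ and $c$ be as in the statement; for the first claim, take $\psi=0$. Extend each optimal $L_r$ by zero on the monomials of degree above $2r$, so that $L_r\in B$. Let $L$ be any subsequential limit. Each constraint that defines a state holds for $L_r$ once $r$ is large. Hence $L$ is a state, and $L(\varphi)=\lim_r v_r$.

By Lemma 4.3, there is $\bar y\in Y$ with

$$
(\varphi(\bar y),\psi(\bar y))\le_{\mathrm{lex}}(L(\varphi),L(\psi)).
$$

The first entries give $\varphi^\star\le\varphi(\bar y)\le L(\varphi)=\lim_r v_r\le\varphi^\star$. So $v_r\nearrow\varphi^\star$, the point $\bar y$ is a minimizer, and the first entries are equal. The second entries then give $c=\psi(\bar y)\le L(\psi)$. The same argument for $-\psi$ gives $L(\psi)\le c$. Thus $L(\psi)=c$ for every subsequential limit $L$, and compactness of $B$ yields $L_r(\psi)\to c$. $\square$

*Proof of Theorem 4.1.* The polynomials in $\mathbb R[z]_d$ with integral $1$ over $S$ are exactly those of the form $f=f_0+\sum_iu_ie_i$ with $u\in\mathbb R^\kappa$. By Pythagoras' theorem,

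$$
\|f-\widehat f_N\|_2^2=\|f_0-\widehat f_N\|_2^2+|u|^2,
$$

so $f\in\mathfrak D$ if and only if $|u|\le\rho$. The inner maximum in (1) is therefore

$$
F(x)=\max_{|u|\le\rho}\big(a(x)+u\cdot b(x)\big)=a(x)+\rho\,|b(x)|.
$$

Every feasible point $(x,s)$ of (4) has $x\in X$ and $s\ge|b(x)|$, so its objective value is at least $F(x)$. Conversely, for each $x\in X$, the point $(x,|b(x)|)$ is feasible and has value $F(x)$. Hence (4) satisfies Assumption 4.2, its optimum is $V^\star$, and the $x$-part of each of its minimizers is a minimizer of (1). Corollary 4.4 gives (i). With $\psi=x_i$ and $c=x_i^\star$, it gives (ii). $\square$

*Proof of Theorem 5.1.* A linear function on the nonempty polytope $\mathfrak W$ attains its maximum at a vertex. So the vertex constraints in (6) say that $s\ge G(x)$, and $(x,G(x))$ is feasible for every $x\in X$. Hence (6) satisfies Assumption 4.2, its optimum is $W^\star$, and the $x$-part of each of its minimizers is a minimizer of (5). Apply Corollary 4.4 as above. $\square$

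*Proof of Remark 3.* Write $h_k=h(x,z_k)$, $p_k^-=\max(0,\widehat p_k-\varepsilon)$ and $p_k^+=\widehat p_k+\varepsilon$. For all $p\in\mathfrak W$ and $\tau\in\mathbb R$,

$$
\sum_kh_kp_k=\tau+\sum_kp_k(h_k-\tau)\le\tau+\sum_k\max\big\{p_k^-(h_k-\tau),\ p_k^+(h_k-\tau)\big\}. \tag{8}
$$

Fix $x$, take a maximizing $p$, and let $\tau=\min\{h_k:p_k>p_k^-\}$. This set is nonempty because $\sum_kp_k^-<1$. If $h_k<\tau$, then $p_k=p_k^-$. If $h_k>\tau$, then $p_k=p_k^+$, since otherwise moving a little mass to bin $k$ from a bin that defines $\tau$ would increase the sum. Equality therefore holds in (8) for this $p$ and $\tau$.

It follows that $G(x)$ is the minimum of $\tau+\sum_ks_k$ subject to the $2K$ polynomial constraints $s_k\ge p_k^\pm(h_k-\tau)$. This minimum is attained with $\tau$ equal to some $h_k$, hence at values of $(\tau,s)$ that are bounded uniformly in $x\in X$. Minimize jointly over $(x,\tau,s)$ with $x\in X$, add a ball constraint that admits all these values, and apply Corollary 4.4. $\square$
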